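\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ep}{epi-Lipschitzian}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}}

\begin{document}
\title{Transformations of epi-Lipschitzian sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A homeomorphism $h$ between open subsets of Banach spaces and its inverse
both preserve the \ep\ sets at a point $x$ if and only if there is a linear
isomorphism $L$ such that, for every unit vector $u$ and as $y,z\to x$,
$$
\frac{z-y}{\|z-y\|}\to u
\quad\Longleftrightarrow\quad
\frac{h(z)-h(y)}{\|h(z)-h(y)\|}\to \frac{Lu}{\|Lu\|}.
$$
In $\R^d$, $d\geq2$, the changes of variables which preserve Lipschitz
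domains are exactly the Sobolev homeomorphisms whose differential is a
nonnegative multiple of a continuous field of invertible matrices. They can
be nowhere Lipschitz. Nevertheless, the closed \ep\ subsets of a closed
manifold, ordered by inclusion, determine it up to diffeomorphism.
\end{abstract}
\maketitle

\section{Introduction and results}

Epi-Lipschitzian sets are those which look locally, in suitable linear
coordinates, like the region above a Lipschitz graph.

\begin{definition}\label{d1}
A set $M$ in a Banach space $E$ is called \ep\ at $x\in M$ when, for some
Banach space $F$, some isomorphism $A:E\to F\times\R$ and some Lipschitz
function $\Phi:F\to\R$, the sets $M$ and
$A^{-1}\{(\xi,t)\mid \Phi(\xi)\leq t\}$ coincide near $x$. It is called
\ep\ when this holds at each of its points.
\end{definition}

The notion is due to Rockafellar \cite{R1,R2}. In $\R^d$, the compact \ep\
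sets are the closures of the bounded strongly Lipschitz open sets used in
partial differential equations.

Czarnecki and Gudovich \cite{CG} removed the linear coordinates from
Definition~\ref{d1}. They showed that the closed \ep\ sets are the sets
$\{f\leq0\}$, where $f$ is locally Lipschitz and Clarke's generalized gradient
$\partial f$ avoids $0$ on the boundary. This description passes from $f$ to
$f\circ h^{-1}$ when $h$ is a $C^1$ diffeomorphism, so the notion has many
more symmetries than its definition displays. Our purpose is to find all of
them: \emph{which changes of variables preserve the \ep\ sets?} Sufficient
conditions and counterexamples are known (Remark~\ref{r1}), but we are not
aware that a characterization has been sought, even in the plane.

We first recall the tool on which our proofs rest. A vector $v$ is
\emph{hypertangent} to $M$ at $x\in M$ if, for some $\delta>0$,
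\begin{equation}\label{hyp}
y+tv'\in M\quad\mbox{for all } y\in M\cap B(x,\delta),\ v'\in B(v,\delta),\
t\in(0,\delta).
\end{equation}
These vectors form an open set, stable under positive dilations. The set $M$
is \ep\ at $x$ if and only if it is closed near $x$ and has a hypertangent
vector at $x$ (\cite{R1}; see \cite{CT,JS} for Banach spaces).

From now on, $E$ and $E'$ are real Banach spaces of dimension at least two,
not necessarily separable. We write $[u]=u/\|u\|$ for $u\neq0$.

\begin{definition}\label{d2}
Let $h$ be a homeomorphism between open sets $U\subset E$ and $U'\subset E'$.
An isomorphism $L:E\to E'$ is a \emph{secant derivative} of $h$ at $x\in U$
if, for every $u\neq0$,
\begin{equation}\label{sec}
[h(z)-h(y)]\to[Lu]\quad\mbox{as } y,z\to x,\ y\neq z,\ [z-y]\to[u].
\end{equation}
\end{definition}

An invertible strict derivative is a secant derivative, but (\ref{sec}) says
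nothing about lengths. A secant derivative is unique up to a positive factor,
since an operator for which all nonzero vectors are eigenvectors is scalar.

\begin{theorem}\label{t1} (pointwise characterization)
Let $h:U\to U'$ be a homeomorphism between open subsets of $E$ and $E'$, and
let $x\in U$. The following are equivalent:\\
(i) a set $M\subset U$ containing $x$ is \ep\ at $x$ if and only if $h(M)$ is
\ep\ at $h(x)$;\\
(ii) $h$ has a secant derivative $L$ at $x$, and $L^{-1}$ is a secant
derivative of $h^{-1}$ at $h(x)$.
\end{theorem}

In finite dimension, one of the two implications in (i) suffices, and the
answer takes an analytic form.

\begin{theorem}\label{t2} (finite dimension)
Let $h:U\to U'$ be a homeomorphism between open subsets of $\R^d$, $d\geq2$.
The following are equivalent:\\
(i) $h(M)$ is \ep\ for every \ep\ set $M\subset U$;\\
(ii) $h$ has a secant derivative at every point;\\
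(iii) $h\in W^{1,1}_{\rm loc}(U,\R^d)$, and there are a function
$\lambda\geq0$ and a continuous map $L:U\to GL_d(\R)$ such that
$$Dh(x)=\lambda(x)L(x)\quad\mbox{for almost every } x\in U.$$
\end{theorem}

The $C^1$ diffeomorphisms are obtained when $\lambda$ is continuous and
positive. The full group is much larger.

\begin{theorem}\label{t3} (a rough transformation)
For every $d\geq2$, some homeomorphism of $\R^d$ satisfies the conditions of
Theorem~\ref{t2} and is Lipschitz on no nonempty open set.
\end{theorem}

The group is still small enough to respect smooth structures. For a smooth
manifold $X$, let $\mathcal E(X)$ be the family of the closed subsets which
are \ep\ in charts, including $\emptyset$, ordered by inclusion.

\begin{theorem}\label{t4} (recovery of the smooth structure)
Let $X$ and $Y$ be closed connected smooth manifolds of dimension at least
two. Every order isomorphism $\mathcal E(X)\to\mathcal E(Y)$ has the form
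$M\mapsto h(M)$, where the homeomorphism $h:X\to Y$ is a uniform limit of
diffeomorphisms. In particular, $X$ and $Y$ are then diffeomorphic.
\end{theorem}

The four theorems are proved in Sections~\ref{s2} to~\ref{s5}.

\begin{remark}\label{r1}
Hofmann, Mitrea and Taylor \cite{HMT} prove that $C^1$ diffeomorphisms of
$\R^d$ preserve strongly Lipschitz domains. Bi-Lipschitz maps need not do so,
see \cite[Section 1.2]{G}. In Banach spaces, Jourani and S\`ene \cite{JS} give
sufficient conditions for images and inverse images of \ep\ sets to be \ep.
The closest converse results known to us concern curves. Le Roux and Wolff
\cite[Proposition 1.3]{LW} construct nondifferentiable homeomorphisms of
surfaces which preserve smooth curves and transversality, and Booth \cite{B}
characterizes the homeomorphisms which preserve $C^1$ curves.

Deducing linearity from the preservation of parallelism, as we do in
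Lemma~\ref{l3}, is a classical idea of affine geometry. It is also used for
maps preserving a fixed cone \cite{Z}. Here no cone is fixed in advance, and
no Lipschitz constant or neighborhood size is under control.
\end{remark}

\begin{remark}
The proof of $(i)\Rightarrow(ii)$ in Theorem~\ref{t1} only uses the traces on
$U$ and $U'$ of closed \ep\ subsets of $E$ and $E'$. Moreover, complements of
open balls are closed and \ep. Hence any bijection $E\to E'$ which induces a
bijection between the closed \ep\ sets is a homeomorphism, and satisfies
$(ii)$ everywhere.
\end{remark}

\begin{remark}
In infinite dimension, one implication does not suffice. On $l^2$, let
$$S\xi=(\xi_j/j)_{j\geq1},\qquad f(\xi)=S\xi+\|\xi\|^2\xi.$$
The map $f$ is the gradient of a coercive convex function, and
$\langle f(\xi)-f(\zeta),\xi-\zeta\rangle\geq\frac14\|\xi-\zeta\|^4$, so it is
a homeomorphism of $l^2$. It is $C^1$, and each $Df(\xi)$ has dense range. If
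$N$ is \ep\ at $f(\xi)$, we can thus choose $v$ with $Df(\xi)v$ hypertangent
to $N$, and $v$ is then hypertangent to $f^{-1}(N)$. So $h=f^{-1}$ sends \ep\
sets to \ep\ sets. But $[f(su)]\to[Su]$ as $s\downarrow0$, and $S$ is not
invertible. Hence $f$ has no secant derivative at $0$, and both assertions of
Theorem~\ref{t1} fail there.
\end{remark}

\begin{remark}
Theorem~\ref{t4} is false for weakly Lipschitz domains, i.e., those which are
flattened by bi-Lipschitz charts. Indeed, exotic spheres of dimension greater
than four are bi-Lipschitz homeomorphic to the standard sphere
\cite[Corollary 1.15]{KT}. The last step of our proof adapts the smoothing
method of Shikata and of Grove and Shiohama, which Kondo and Tanaka
\cite[Theorem 1.3]{KT} develop for Lipschitz maps without singular points in
the sense of Clarke. By Theorem~\ref{t3}, our maps need not be of that kind.
\end{remark}

\section{\label{s2} Proof of Theorem~\ref{t1}}

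We set $g=h^{-1}$ and assume that $x=0$ and $h(0)=0$.

The implication $(ii)\Rightarrow(i)$ is short. Let $M$ be \ep\ at $0$, with a
unit hypertangent vector $v$. Let $p\to0$ in $h(M)$, $t\downarrow0$ and
$w\to Lv$. Then $y=g(p)$ and $z=g(p+tw)$ tend to $0$, and $[z-y]\to v$. By
(\ref{hyp}), eventually $z\in M$, i.e., $p+tw\in h(M)$. Thus $Lv$ is
hypertangent to $h(M)$, which is closed near $0$. The same argument applies to
$g$.

We now assume $(i)$. We first obtain a nonlinear action of $h$ on a residual
set of directions. We then show that it governs the small increments of $h$
near $0$, and that this forces it to be linear.

For a unit vector $w$ and $0<\eps<1$, consider the closed convex cone
$$C(w,\eps)=\{tw'\mid t\geq0,\ \|w'-w\|\leq\eps\}.$$
Since $\|[a]-[b]\|\leq2\|a-b\|/\|a\|$, its nonzero elements $q$ satisfy
$\|[q]-w\|\leq2\eps$. A \emph{test set} is a set $K+C(w,\eps)$, with $K$
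compact and $0\in K$. It is closed and \ep, since $w$ is hypertangent at each
of its points. Its inverse image under $h$ (or $g$) therefore has hypertangent
vectors at $0$.

An \emph{open cone} is a nonempty open set which avoids $0$ and is stable under
positive dilations. Its \emph{width} is the diameter of its trace on the unit
sphere. For open cones $O\subset E$ and $O'\subset E'$, we write $O\to O'$ if
$h(y)\in O'$ for all $y\in O$ of small norm, and we define $O'\to O$ likewise
with $g$. Applying (\ref{hyp}) to the inverse image of a cone
$C(w,\eps)\subset O'\cup\{0\}$, we see that every $O'$ admits some $O\to O'$.
Symmetrically, every $O$ admits some $O'\to O$. Note that
$O_1\to O'\to O_2$ implies $O_1\subset O_2$.

A property holds for \emph{generic} $u$ if it holds on a residual subset of
$E$. Since $\dim E\geq2$, a generic vector lies outside any given line.

\begin{lemma}\label{l1}
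There is a residual set $G\subset E\setminus\{0\}$ on which
$$\varphi(u)=\lim_{s\downarrow0}\,[h(su)]$$
exists, and on which $\varphi(u)=\varphi(v)$ implies $[u]=[v]$. For every
residual set $R\subset G$, the set $\varphi(R)$ is dense in the unit sphere of
$E'$.
\end{lemma}

\pf{Lemma~\ref{l1}} Let $G_k$ be the union of the open cones $O_1$ for which
there are open cones $O_1',O_2',O_2$, the last two of width less than $1/k$,
with
$$O_1\to O_1',\qquad \overline{O_1'}\subset O_2'\cup\{0\},\qquad O_2'\to O_2.$$
Starting from any $O_2$ of width less than $1/k$, we can choose $O_2'$, $O_1'$
and $O_1$ in turn, and then $O_1\subset O_2$. Hence the open set $G_k$ is
dense. Set $G=\bigcap_kG_k$.

Let $u\in G$ and, for a given $k$, take cones as above with $u\in O_1$. Then
$[h(su)]\in O_1'$ for small $s$. As $k$ is arbitrary, the Cauchy criterion
shows that $\varphi(u)$ exists, and $\varphi(u)\in O_2'$. If
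$\varphi(v)=\varphi(u)$, then $h(sv)\in O_2'$ for small $s$, so $v\in O_2$.
Since also $u\in O_2$, we get $\|[u]-[v]\|<1/k$ for every $k$.

Finally, if $O\to O'$, then $R$ meets $O$, and $\varphi$ maps $R\cap O$ into
$\overline{O'}$. Since $O'$ is arbitrary, $\varphi(R)$ is dense. \qed

\medskip
Let $y_n\to0$ with $y_n\neq0$, let $t_n\to0$ with $t_n>0$, and put
$p_n=h(y_n)$. We call $(y_n,t_n)$ a \emph{test sequence} if
\begin{itemize}
\item[(a)] $\|p_{n+1}\|/\|p_n\|\to0$;
\item[(b)] the sequence $([p_n])$ has at most one cluster point;
\item[(c)] $h(y_n+t_na_n)=p_n+o(\|p_n\|)$ for every bounded sequence $(a_n)$.
\end{itemize}
By (c), for every bounded $(a_n)$ the shifted sequence $(y_n+t_na_n,t_n)$ is
again a test sequence, once finitely many terms are dropped.

Test sequences are easy to produce. Given any $y_n\to0$ with $y_n\neq0$,
continuity of $h$ shows that all small enough $t_n$ satisfy
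\begin{equation}\label{small}
t_n<1/n,\qquad \|h(y_n+t_na)-p_n\|\leq\|p_n\|/n\quad\mbox{for }\|a\|\leq n.
\end{equation}
This gives (c), and a subsequence satisfies (a) and (b) as well.

\begin{lemma}\label{l2}
Let $(y_n,t_n)$ be a test sequence. For generic $u$ and for every sequence
$u_n\to u$,
$$[h(y_n+t_nu_n)-h(y_n)]\to\varphi(u).$$
\end{lemma}

\pf{Lemma~\ref{l2}} By (b), the closure $P$ of $\{\pm[p_n]\mid n\geq1\}$ is
countable, hence nowhere dense in the unit sphere. Call $C=C(w,\eps)$
\emph{admissible} if it lies at positive distance from $P$. For every open cone
$O'$, the set $O'\cup\{0\}$ contains admissible cones with arbitrarily small
$\eps$. For admissible $C$, put $p_\infty=0$ and
$$N_C=\bigcup_{1\leq m\leq\infty}(p_m+C).$$
This is a test set. Let $H_C$ be the nonempty open set of vectors hypertangent
to $h^{-1}(N_C)$ at $0$. Fix $u\in G\cap H_C$.

We first show that
\begin{equation}\label{phiC}
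\varphi(u)\in C.
\end{equation}
Put $r_n=(\|p_n\|\,\|p_{n+1}\|)^{1/2}$. The intermediate value theorem gives,
for large $n$, numbers $s_n>0$ with $\|h(s_nu)\|=r_n$, and $s_n\to0$ by
continuity of $g$. Eventually $h(s_nu)\in N_C$. By (a), we have
$h(s_nu)-p_m=-p_m+o(\|p_m\|)$ as $n\to\infty$, uniformly in $m\leq n$, and
these vectors lie outside $C$ by admissibility. Hence $h(s_nu)\in p_m+C$ for
some $m>n$. The distance from $h(s_nu)$ to $C$ is thus $o(r_n)$, which proves
(\ref{phiC}).

Next let $u_n\to u$ and $q_n=h(y_n+t_nu_n)$. Since $y_n\in h^{-1}(N_C)$, we
have $q_n\in N_C$ for large $n$. By (a) and (c), uniformly in $m$,
$$
q_n-p_m=\begin{cases}
p_n+o(\|p_n\|)&\mbox{if } m>n,\\
-p_m+o(\|p_m\|)&\mbox{if } m<n.
\end{cases}
$$
For large $n$ none of these vectors is in $C$, so $q_n-p_n\in C$. Together
with (\ref{phiC}), this gives
\begin{equation}\label{4e}
\limsup_n\|[q_n-p_n]-\varphi(u)\|\leq4\eps.
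\end{equation}

Let $R_k$ be the union of the $H_C$ over the admissible cones with
$\eps\leq1/k$. It is open and stable under positive dilations. Given an open
cone $O$, choose $O'\to O$, such a cone $C\subset O'\cup\{0\}$, and
$u\in G\cap H_C$. By (\ref{phiC}), $h(su)\in O'$ for small $s$, so $u\in O$.
Thus $R_k$ is dense. By (\ref{4e}), the conclusion holds on
$G\cap\bigcap_kR_k$. \qed

\medskip
The next proof uses the following observation.
\begin{itemize}
\item[$(*)$] If $a,b$ are linearly independent and
$\alpha_n(a+o(1))-\beta_n(b+o(1))$ converges, then the real sequences
$(\alpha_n)$ and $(\beta_n)$ converge.
\end{itemize}
Indeed, independence forces them to be bounded, and then $\alpha_na-\beta_nb$
converges.

\begin{lemma}\label{l3}
There is a continuous linear map $L:E\to E'$ with dense range such that every
test sequence admits numbers $\lambda_n>0$ with
$$\frac{h(y_n+t_na_n)-h(y_n)}{\lambda_n}\to La\quad\mbox{whenever } a_n\to a.$$
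\end{lemma}

\pf{Lemma~\ref{l3}} Fix a test sequence, and a vector $e\in G$ for which the
conclusion of Lemma~\ref{l2} holds. Set
$$\lambda_n=\|h(y_n+t_ne)-h(y_n)\|,\qquad
D_n(a)=\frac{h(y_n+t_na)-h(y_n)}{\lambda_n},$$
so that $D_n(e)\to\varphi(e)$. Given a sequence $a_n\to a$, Lemma~\ref{l2}
applied to the shifted test sequence yields
\begin{equation}\label{dir}
[D_n(c)-D_n(a_n)]\to\varphi(c-a)\quad\mbox{for generic } c.
\end{equation}
The residual set may depend on $(a_n)$.

\emph{Convergence at generic points.} We use (\ref{dir}) with $a_n=0$ and with
$a_n=e$. For generic $c\notin\R e$, the numbers $\alpha_n=\|D_n(c)\|$ and
$\beta_n=\|D_n(c)-D_n(e)\|$ satisfy
$$\alpha_n(\varphi(c)+o(1))-\beta_n(\varphi(c-e)+o(1))=D_n(e)\to\varphi(e).$$
By Lemma~\ref{l1}, the unit vectors $\varphi(c)$, $\varphi(c-e)$ and
$\varphi(e)$ are distinct. The first two are not opposite, since the above
relation would then give $\varphi(e)=\varphi(c)$. By $(*)$, $\alpha_n$
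converges. If its limit is $0$, then $\varphi(c-e)=-\varphi(e)$, which confines
$c$ to one half-line. So, for generic $c$, $D_n(c)$ converges to a positive
multiple of $\varphi(c)$.

\emph{Convergence everywhere.} Let $a_n\to a$. By Lemma~\ref{l1}, we can choose
points $c,c'$ at which $D_n$ converges and (\ref{dir}) holds, with
$\varphi(c-a)$ and $\varphi(c'-a)$ independent. Write
\begin{align*}
D_n(c)-D_n(a_n)&=\alpha_n(\varphi(c-a)+o(1)),\\
D_n(c')-D_n(a_n)&=\beta_n(\varphi(c'-a)+o(1)).
\end{align*}
The difference of the left sides converges. By $(*)$, $\alpha_n$ converges, and
hence so does $D_n(a_n)$. Interlacing two sequences shows that the limit depends
only on $a$. We call it $L(a)$. The map $L$ is continuous: if $b_k\to a$, choose
increasing indices $n_k$ with $\|D_{n_k}(b_k)-L(b_k)\|<1/k$, and note that
$D_{n_k}(b_k)\to L(a)$. We have seen that
\begin{equation}\label{Lphi}
L(u)\neq0\quad\mbox{and}\quad[L(u)]=\varphi(u)\quad\mbox{for generic } u.
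\end{equation}

\emph{Linearity.} Fix $a$. By (\ref{dir}) and (\ref{Lphi}), we have
$L(a+u)-L(a)\in\R L(u)$ for generic $u$, and so, by continuity, whenever
$L(u)\neq0$. If $L(a)$ and $L(u)$ are independent, it follows that
$$L(a+u)\in\big(L(a)+\R L(u)\big)\cap\big(L(u)+\R L(a)\big)=\{L(a)+L(u)\}.$$
Such pairs $(a,u)$ are dense in $E\times E$, by (\ref{Lphi}) and because
$\varphi(u)=\pm\varphi(a)$ confines $u$ to two half-lines. Thus $L$ is additive
and continuous, hence linear. Its range is dense by (\ref{Lphi}) and
Lemma~\ref{l1}.

\emph{Independence of the sequence.} Let $\tilde L$ come from another test
sequence. By (\ref{Lphi}), $\tilde Lu=\gamma(u)Lu\neq0$ on a residual set $R$,
with $\gamma(u)>0$. Fix $a\in R$. For generic $u$, both $u$ and $a+u$ are in
$R$ and $La,Lu$ are independent, so $\gamma(u)=\gamma(a+u)=\gamma(a)$. Hence
$\tilde L=\gamma(a)L$, and this factor can be absorbed in $\lambda_n$. \qed

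\medskip
Test sequences only see very small increments. Convexity allows us to pass to
all of them.

\begin{lemma}\label{l4}
Let $f:B(0,\delta)\subset E\to E'$ be continuous, $u\neq0$, and $C\subset E'$
a closed convex cone. Suppose that each $y\in B(0,\delta)\setminus\{0\}$
satisfies $f(y+tu)-f(y)\in C$ for all small enough $t>0$. Then this inclusion
holds whenever $t>0$ and $y,y+tu\in B(0,\delta)$.
\end{lemma}

\pf{Lemma~\ref{l4}} Suppose that the segment $[y,y+tu]$ avoids $0$. The set of
$s\in[0,t]$ with $f(y+su)-f(y)\in C$ is closed and contains $0$. Since
$C+C\subset C$, its maximum is $t$. A segment through $0$ is a limit of
parallel segments avoiding $0$, and $C$ is closed. \qed

\begin{lemma}\label{l5}
The map $L$ satisfies (\ref{sec}) for every $u$ with $Lu\neq0$.
\end{lemma}

\pf{Lemma~\ref{l5}} Assume $\|u\|=1$ and let $C=C([Lu],\eps)$. We claim that,
for some $\delta>0$, the map $h$ satisfies the hypothesis of Lemma~\ref{l4} in
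every direction $u'\in B(u,\delta)$. Otherwise there are $y_n\to0$ with
$y_n\neq0$, $u_n\to u$, and $t_n>0$ small enough to satisfy (\ref{small}), with
$$h(y_n+t_nu_n)-h(y_n)\notin C.$$
A subsequence of $(y_n,t_n)$ is a test sequence. This contradicts
Lemma~\ref{l3}, as $Lu$ is interior to $C$.

By Lemma~\ref{l4}, we get $\|[h(z)-h(y)]-[Lu]\|\leq2\eps$ for all distinct
$y,z\in B(0,\delta)$ with $[z-y]\in B(u,\delta)$. \qed

\medskip
It remains to invert $L$. Since $(i)$ is symmetric, the same lemmas associate
with $g$ a continuous linear map $L':E'\to E$ with dense range. In particular
$L'L\neq0$. If $L'Lu\neq0$, two applications of Lemma~\ref{l5} give
$$[u]=[g(h(su))]\to[L'Lu]\quad\mbox{as } s\downarrow0.$$
So every nonzero vector is an eigenvector of $L'L$, with a nonnegative
eigenvalue, and $L'L$ is a positive multiple of the identity. The same holds
for $LL'$. Thus $L$ is an isomorphism, $L'$ is a positive multiple of $L^{-1}$,
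and Lemma~\ref{l5} gives $(ii)$. \qed

\section{\label{s3} Proof of Theorem~\ref{t2}}

Since the unit sphere of $\R^d$ is compact, an isomorphism $L$ is a secant
derivative of $h$ at $x$ if and only if
\begin{equation}\label{unif}
[h(z)-h(y)]-[L(z-y)]\to0\quad\mbox{as } y,z\to x,\ y\neq z.
\end{equation}
Applying the uniformly continuous map $w\mapsto[L^{-1}w]$ of the sphere, we see
that $L^{-1}$ is then a secant derivative of $h^{-1}$ at $h(x)$. Hence
Theorem~\ref{t1} gives $(ii)\Rightarrow(i)$.

We turn to $(i)\Rightarrow(ii)$. By the same observation, it is enough to find
a secant derivative of $g=h^{-1}$ at a given point. We may take this point to
be $0$, with $g(0)=0$. We know that $g^{-1}(N)$ is \ep\ at $0$ for every test
set $N$. Lemma~\ref{l1} is no longer available, and we replace the Baire
argument by a finite one.

\begin{lemma}\label{l6}
For every $C=C(w,\eps)$, there are an open cone $O$ and $\delta>0$ such that
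$g(z)-g(y)\in C$ whenever
$$y,z\in B(0,\delta),\qquad z-y\in O,\qquad g(y),g(z)\notin C\cup(-C).$$
\end{lemma}

\pf{Lemma~\ref{l6}} Take open cones $O_n$ such that every open cone contains
$O_n$ for infinitely many $n$. If the lemma is false, each $O_n$ admits
counterexamples $(y_n,z_n)$ as close to $(0,0)$ as we wish. Put $p_n=g(y_n)$
and $q_n=g(z_n)$. Since $-p_m$ and $q_m$ lie outside the closed set $C$, we can
choose the counterexamples inductively so that $y_n,z_n\to0$ and
$$q_n-p_m\notin C,\qquad q_m-p_n\notin C\qquad\mbox{for } m<n.$$
The test set $N=\{0,p_1,p_2,\dots\}+C$ then contains every $p_n$ and no $q_n$.
So $g^{-1}(N)$ contains $y_n$ but not $z_n$, while $z_n-y_n\in O_n$. It
therefore has no hypertangent vector at $0$, a contradiction. \qed

\medskip
A \emph{frame} is a family $e_0,\dots,e_d$, where $e_1,\dots,e_d$ is a basis
and $e_0=e_1+\dots+e_d$. Given a frame and $\eps,\delta>0$, we set
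$C_i=C([e_i],\eps)$ and consider the open set
$$\Omega=\{y\in B(0,\delta)\mid g(y)\notin C_i\cup(-C_i)\mbox{ for }
0\leq i\leq d\}.$$

\begin{lemma}\label{l7}
Fix a frame and $\eta\in(0,1)$. For every small enough $\eps$, there are
$\delta>0$ and $T\in GL_d(\R)$ such that each $y\in\Omega$ and each $u\neq0$
satisfy
$$g(y+tu)-g(y)\in C([Tu],\eta)\quad\mbox{for all small enough } t>0.$$
\end{lemma}

\pf{Lemma~\ref{l7}} Let $\Lambda$ be the set of the combinations of
$e_1,\dots,e_d$ with integer coefficients in $[-K,K]$. We fix the integer $K$
so large that every unit vector $w$ is a positive combination of nonzero
elements $m\in\Lambda$ with $\|[m]-w\|\leq\eta/2$. For this, it suffices to use
vertices of a lattice cell containing a large multiple of $w$. The constants in
$O(\eps)$ below depend only on the frame and on $K$.

Lemma~\ref{l6} gives open cones $O_i$ for the $C_i$, and a common $\delta$.
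Choose $v_i\in O_i$, $0\leq i\leq d$, any $d$ of which are independent. Then
$v_0=\sum_{i\geq1}c_iv_i$ with all $c_i\neq0$. Define $T$ by $T(c_iv_i)=e_i$
for $i\geq1$, so that $Tv_0=e_0$.

Let $y$ and $t>0$ be such that $y+tT^{-1}\Lambda\subset\Omega$, and put
$\Psi(m)=g(y+tT^{-1}m)$. By Lemma~\ref{l6}, with the two points exchanged when
$c_i<0$,
$$\Psi(m+e_i)-\Psi(m)=\ell_i(m)\,(e_i+O(\eps))
\qquad(0\leq i\leq d,\quad m,m+e_i\in\Lambda),$$
where $\ell_i(m)\in\R$ and $\ell_0(m)>0$. Go from $m$ to $m+e_0$ by adding
$e_1,\dots,e_d$ in any order, and let $m_i$ be the point at which $e_i$ is
added. Then
$$\sum_{i=1}^d\ell_i(m_i)\,(e_i+O(\eps))=\ell_0(m)\,(e_0+O(\eps)).$$
For small $\eps$, solving this linear system gives
$\ell_i(m_i)=\ell_0(m)(1+O(\eps))$. Every edge of the cell with diagonal
$[m,m+e_0]$ lies on such a path. Since $d\geq2$, two cells with a common facet
have a common edge. So all the $\ell_i(m)$ equal $\ell_0(0)(1+O(\eps))$, and
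$\Psi(m)-\Psi(0)=\ell_0(0)(m+O(\eps))$. For small $\eps$ we obtain
\begin{equation}\label{lat}
\|[g(y+tT^{-1}m)-g(y)]-[m]\|\leq\eta/2\qquad(m\in\Lambda\setminus\{0\}).
\end{equation}

Now let $y\in\Omega$ and $u\neq0$. Write $Tu=\sum_js_jm_j$, with $s_j>0$,
$m_j\in\Lambda\setminus\{0\}$ and $\|[m_j]-[Tu]\|\leq\eta/2$. Go from $y$ to
$y+tu$ by the steps $ts_jT^{-1}m_j$. For small $t$, (\ref{lat}) applies to each
step, since $\Omega$ is open. Each increment of $g$ then lies in the convex
cone $C([Tu],\eta)$, and so does their sum. \qed

\medskip
Let $\eta\leq\eta_0=1/100$. Take two frames, no vector of the first being
parallel to a vector of the second. Lemma~\ref{l7} gives $(\Omega,T)$ and
$(\tilde\Omega,\tilde T)$, with common $\eps$ and $\delta$. For small $\eps$,
the two unions of excluded cones meet only at $0$ and do not cover $\R^d$. As
$g$ is a homeomorphism,
$$\Omega\cup\tilde\Omega=B(0,\delta)\setminus\{0\},\qquad
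\Omega\cap\tilde\Omega\neq\emptyset.$$
Using a common point, we find $\|[Tu]-[\tilde Tu]\|\leq4\eta$ for all $u\neq0$.
Hence Lemma~\ref{l4} applies to $g$ with $C=C([Tu],5\eta)$. Setting
$T_\eta=T/\|T\|$, we get
\begin{equation}\label{app}
\|[g(z)-g(y)]-[T_\eta(z-y)]\|\leq10\eta
\quad\mbox{for distinct } y,z\in B(0,\delta),
\end{equation}
where $\delta$ depends on $\eta$. In particular
$\|[T_\eta u]-[T_{\eta_0}u]\|\leq1/5$ for all $u\neq0$.

Let $L$ be a cluster point of $T_\eta$ as $\eta\to0$, and take $u$ with
$Lu\neq0$. If $Lv=0$ for some $v\neq0$, then
$\|[Lu]-[T_{\eta_0}(u+sv)]\|\leq1/5$ for all $s\in\R$. Letting $s\to\pm\infty$
puts $[Lu]$ within $1/5$ of two opposite unit vectors, which is absurd. So $L$
is invertible, and $[T_\eta u]\to[Lu]$ uniformly in $u$ along a subsequence.
By (\ref{app}), $L$ is a secant derivative of $g$ at $0$. This proves
$(i)\Rightarrow(ii)$.

We now prove $(ii)\Rightarrow(iii)$. Let $L(x)$ be the secant derivative of
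norm one at $x$. If $x_n\to x$, then (\ref{unif}) gives
$[L(x_n)u]\to[L(x)u]$ for all $u\neq0$. A cluster point $T$ of $L(x_n)$ has
norm one and satisfies $Tu\in[0,\infty)L(x)u$ for all $u$, so $T=L(x)$. Thus
$L$ is continuous.

Fix $x$, numbers $r_n\downarrow0$, and unit vectors $u_n\to u$, $v_n\to v$.
There are $\alpha_n,\beta_n>0$ with
\begin{align*}
h(x+r_nu_n)-h(x)&=\alpha_n(L(x)u+o(1)),\\
h(x+r_nv_n)-h(x)&=\beta_n(L(x)v+o(1)).
\end{align*}
If $u,v$ are independent, the direction of the difference tends to
$[L(x)u-L(x)v]$, and $(*)$ gives $\alpha_n/\beta_n\to1$. Otherwise the same
conclusion follows by comparing both with a third vector. Therefore
$$\limsup_{r\downarrow0}
\frac{\max_{\|u\|=r}\|h(x+u)-h(x)\|}{\min_{\|u\|=r}\|h(x+u)-h(x)\|}
\leq\|L(x)^{-1}\|.$$
By Gehring's theorem on quasiconformal maps \cite[Sections 31--34]{V}, a
homeomorphism between open subsets of $\R^d$, $d\geq2$, for which the left side
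is locally bounded belongs to $W^{1,d}_{\rm loc}$ and is differentiable almost
everywhere. At a point of differentiability, $Dh(x)u\in[0,\infty)L(x)u$ for all
$u$. Hence $Dh(x)=\lambda(x)L(x)$ with $\lambda(x)\geq0$.

Finally, assume $(iii)$. Fix $x$, a unit vector $u$, and $C=C([L(x)u],\eps)$.
For $x'$ near $x$ and $u'$ near $u$, we have $L(x')u'\in C$. Since $C$ is a
closed convex cone, the mollifications $h_k$ of $h$ satisfy
\begin{equation}\label{mol}
Dh_k(x')u'\in C\quad\mbox{for $x'$ near $x$, $u'$ near $u$, and $k$ large,}
\end{equation}
with neighborhoods independent of $k$. Integrating along segments and letting
$k\to\infty$, we get $h(z)-h(y)\in C$ for $y,z$ near $x$ with $[z-y]$ near $u$.
This increment is nonzero and $\eps$ is arbitrary, so $(ii)$ holds. \qed

\section{\label{s4} Proof of Theorem~\ref{t3}}

Let $0<\eps<1$ and $\mu>1$. Since $\int_0^1dr/r=\infty$, there is a smooth
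function $\psi:[0,\infty)\to[1,\mu]$, equal to $\mu$ near $0$ and to $1$ on
$[1,\infty)$, with $|r\psi'(r)|\leq\eps\psi(r)$. With the Euclidean norm,
$\sigma(x)=\psi(\|x\|)x$ is a diffeomorphism of $\R^d$, equal to the identity
outside the unit ball, and
$$D\sigma(0)=\mu I,\qquad D\sigma(x)=\psi(\|x\|)(I+S(x)),$$
where $S$ is continuous and $\|S\|\leq\eps$. Conjugating by a translation and a
dilation, we can move $\sigma$ to any ball.

Let $(B_k)$ be a countable base of open balls. Starting from $h_0={\rm id}$ and
$L_0=I$, we set
$$h_k=h_{k-1}\circ\sigma_k,\qquad L_k=(L_{k-1}\circ\sigma_k)(I+S_k),$$
where $\sigma_k$ is a map of the above kind, with parameters $\eps_k,\mu_k$,
supported in a small ball concentric with $B_k$. At every point, $Dh_k$ is a
positive multiple of $L_k$.

Taking $\eps_k$ and the supporting ball small, we ensure that
$\sup\|L_k-L_{k-1}\|\leq4^{-k}$, and that $\sup\|h_k-h_{k-1}\|$ and
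$\sup\|h_k^{-1}-h_{k-1}^{-1}\|$ are as small as we wish, and at most $2^{-k}$.
These estimates do not depend on $\mu_k$. We then take $\mu_k$ so large that
some $y_k,z_k\in B_k$ satisfy
$$\|h_k(z_k)-h_k(y_k)\|>k\|z_k-y_k\|,$$
and we make the later perturbations small enough for this inequality to survive
in the limit.

The maps $h_k$ and their inverses converge uniformly, so $h=\lim h_k$ is a
homeomorphism. Every nonempty open set contains $B_k$ for infinitely many $k$,
so $h$ is not Lipschitz on it. The $L_k$ converge uniformly to a continuous $L$
with $\|L-I\|\leq1/3$. Hence (\ref{mol}) holds for the present maps $h_k$, and
the argument which follows (\ref{mol}) shows that $L(x)$ is a secant derivative
of $h$ at every $x$. \qed

\section{\label{s5} Proof of Theorem~\ref{t4}}

Let $\Theta:\mathcal E(X)\to\mathcal E(Y)$ be an order isomorphism. We first
recover the points from the order, in the manner of Stone duality.

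\begin{lemma}\label{l8}
Two sets $M,N\in\mathcal E(X)$ are disjoint if and only if $\emptyset$ is their
only common lower bound and any two elements $M'\subset M$, $N'\subset N$ of
$\mathcal E(X)$ have a least upper bound.
\end{lemma}

\pf{Lemma~\ref{l8}} If $M$ and $N$ are disjoint, then
$M'\cup N'\in\mathcal E(X)$, and both conditions hold.

Conversely, suppose that $x\in M\cap N$ and that the first condition holds, so
that $M$ and $N$ have disjoint interiors. In a chart, choose small truncated
solid circular cones $M'$ and $N'$ with vertex $x$ which lie, except for $x$,
in the interiors of $M$ and $N$ respectively. Their union is not \ep: the point
$x$ disconnects it locally, whereas an \ep\ set is a topological manifold with
boundary, of dimension at least two. So any upper bound $J\in\mathcal E(X)$ of
$M'$ and $N'$ is strictly larger than $M'\cup N'$. Since $J$ is the closure of
its interior, this interior contains a closed coordinate ball disjoint from
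$M'\cup N'$. Removing the open ball gives a smaller upper bound, and the second
condition fails. \qed

\begin{lemma}\label{l9}
There is a homeomorphism $h:X\to Y$ with $\Theta(M)=h(M)$ for all
$M\in\mathcal E(X)$.
\end{lemma}

\pf{Lemma~\ref{l9}} By Lemma~\ref{l8}, $\Theta$ and $\Theta^{-1}$ preserve
disjointness. Let $\mathcal V_x$ be the family of the neighborhoods of $x$
which belong to $\mathcal E(X)$. It is directed downward, so the nonempty
compact sets $\Theta(V)$, $V\in\mathcal V_x$, have a common point. If there
were two, we could place them in disjoint sets $N,N'\in\mathcal E(Y)$. Some
$V\in\mathcal V_x$ would miss one of the disjoint sets $\Theta^{-1}(N)$,
$\Theta^{-1}(N')$, and $\Theta(V)$ would miss one of the two points. Hence the
common point is unique, and we call it $h(x)$.

For $M\in\mathcal E(X)$, we have $x\in M$ if and only if $M$ meets every
$V\in\mathcal V_x$. This means that $\Theta(M)$ meets every $\Theta(V)$, that
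is, by compactness, $h(x)\in\Theta(M)$. Since $\mathcal E(X)$ and
$\mathcal E(Y)$ separate points, the same construction applied to $\Theta^{-1}$
yields the inverse of $h$. Thus $h$ is a bijection and $\Theta(M)=h(M)$. The
complements of the elements of $\mathcal E(X)$ and $\mathcal E(Y)$ are bases of
the topologies, so $h$ is a homeomorphism. \qed

\medskip
In particular, $X$ and $Y$ have the same dimension $d$. Every germ of an \ep\
set is the germ of an element of $\mathcal E(X)$. Indeed, in a chart centered
at a boundary point, the epigraph of $\Phi$ can be replaced by
$$\{(\xi,t)\mid\|\xi\|\leq r,\ \Phi(\xi)\leq t\leq\Phi(\xi)+r\}$$
with $r$ small. Along the two edges of this set, the vectors $(-s\xi,\pm1)$,
with $s>0$ small, are hypertangent. So Theorem~\ref{t2} applies to $h$ in
charts.

Give $X$ a Riemannian metric, embed $Y$ in a Euclidean space, and let $\pi$ be
the nearest point projection from a tubular neighborhood onto $Y$. By
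Section~\ref{s3}, $h\in W^{1,1}$ and $Dh=\lambda L$ almost everywhere, where
$\lambda\geq0$ and the secant derivative $L(x):T_xX\to T_{h(x)}Y$ of norm one
is an isomorphism depending continuously on $x$. For small $r>0$, set
$$h_r(x)=\int_{T_xX}h(\exp_x(rv))\,\rho(v)\,dv,$$
where $\rho$ is a smooth radial probability density supported in the unit ball.
The maps $h_r$ are smooth and converge uniformly to $h$.

Identify the tangent spaces with $\R^d$ by a local orthonormal frame. The maps
$\Gamma_{r,v}(x)=\exp_x(rv)$ tend to the identity in $C^1$ as $r\to0$,
uniformly for $\|v\|\leq1$. We have
$$Dh_r(x)=\int\lambda(\Gamma_{r,v}(x))\,L(\Gamma_{r,v}(x))\,
D\Gamma_{r,v}(x)\,\rho(v)\,dv.$$
This differentiation under the integral is valid for smooth maps. It extends to
$W^{1,1}$ by density, because $v\mapsto\Gamma_{r,v}(x)$ is a diffeomorphism of
the unit ball onto its image. Since $\lambda\geq0$, we deduce that, uniformly
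in $x$ as $r\to0$,
$$D(\pi\circ h_r)(x)=\lambda_r(x)\,(L(x)+o(1)),\qquad
\lambda_r(x)=\int\lambda(\Gamma_{r,v}(x))\,\rho(v)\,dv.$$
Moreover $\lambda_r(x)>0$, since otherwise $h$ would be constant on a nonempty
open set.

For small $r$, the map $\pi\circ h_r:X\to Y$ is therefore a local
diffeomorphism between closed connected manifolds, hence a covering. Being
uniformly close to $h$, it is homotopic to $h$, and so it is surjective on
fundamental groups. It thus has one sheet and is a diffeomorphism. As
$\pi\circ h_r\to h$ uniformly, the proof is complete. \qed

\end{document}
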